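\documentclass[journal,onecolumn,letterpaper,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bH}{{\sf H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat{\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Price of GLR Tests for Joint Detection and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many applications call for a decision between two hypotheses together with an estimate of the underlying parameter. The GLR test is the standard solution, but its known finite-sample optimality rests on a uniform prior and on one particular cost. We determine how much it can lose under any other prior or cost, or in the worst case. Take any finite set of signals in white Gaussian noise, and any procedure that identifies each signal at least half of the time. We prove that the GLR test, given 6\,dB more signal-to-noise ratio, commits every possible error with no greater probability. This margin does not depend on the number, dimension or geometry of the signals, and no rule built from fixed pairwise comparisons has a smaller one. For general memoryless models we find exact formulas for the sample-size factor required by the GLR test and for the smallest factor attainable by a pairwise rule. The two coincide whenever the Kullback-Leibler divergence is symmetric, which gives the GLR test an exact optimality property that involves no prior. We also extend the Gaussian result to continuous parameters, and give explicit weights that reduce the margin to nearly 3\,dB at small error probabilities.
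\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{radar} that declares a target must also say where it is, and a segmentation algorithm that declares a change must also say when it occurred. In such problems the data $X$ have pdf $f_\theta(X)$, we must decide between $\bH_0:\theta\in\Theta_0$ and $\bH_1:\theta\in\Theta_1$, and we must estimate $\theta$. The usual answer is the Generalized Likelihood Ratio (GLR) test. It compares
\begin{equation}
\frac{\max_{\theta\in\Theta_1}f_\theta(X)}{\max_{\theta\in\Theta_0}f_\theta(X)}
\label{eq:glr}
\end{equation}
with a threshold and reports the maximizer under the accepted hypothesis. Practitioners choose this test when they have no prior. They would therefore like to know how far it can fall behind a procedure designed for the right prior, for the right cost, or for the worst case. Let us first recall what is known.

\textit{\underline{Bayesian formulations}:} Moustakides \cite{Mou} showed that the GLR test is optimum at every sample size if the parameter is uniformly distributed under each hypothesis and all errors cost the same. Other priors and costs lead to other tests; see also \cite{MJTW} and the survey \cite{RZ}. As \cite{Mou} points out, the uniform prior carries no min-max guarantee, and the min-max problem lacks a systematic solution.

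\textit{\underline{Min-max formulations}:} Bayg\"un and Hero \cite{BH} proved that for finite parameter sets the min-max solution is a weighted GLR test, with weights that are defined only implicitly. Fillatre \cite{Fil} constructed tests for Gaussian noise whose loss becomes negligible at high signal-to-noise ratio (SNR). Goldenshluger, Juditsky and Nemirovski \cite{GJN} obtained finite-sample guarantees for rules assembled from pairwise tests, at a loss logarithmic in the number of hypotheses.

\textit{\underline{Comparisons up to a factor}:} The error exponents of the GLR test are studied in \cite{ZZM}. Feder and Merhav \cite{FM} proposed to judge a universal test by the fraction of the optimum exponent that it retains, and our criterion is in the same spirit. For lattices, where symmetry already makes maximum likelihood optimum, the error probability is known to be comparable with a sum of pairwise terms up to a factor two in noise amplitude \cite{CDLP}. Zadik \cite{Zad} compares the maximum likelihood and Bayes estimators up to universal constants after integrating their mean square errors over all SNRs.

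In this article we measure the loss of a rule by the factor by which its sample size must grow in order to match every reliable competitor on every parameter set. We call this factor its \textit{price}. In Gaussian noise the price of the GLR test is exactly four, and with this factor the test matches its competitor error by error, hence for all priors and costs at once (Theorem~\ref{th:gauss}). Our main result, Theorem~\ref{th:main}, gives the exact price of the GLR test in every memoryless model and identifies the pairwise rule of least price. For all symmetric additive noises with finite divergences, that rule is the GLR test.

The upper bounds combine two classical facts about binary tests, and the resulting gap between two exponents is familiar from decoding with erasures \cite{For}. The new points are that this gap controls the whole problem, however many parameter values there are, and that no choice of pairwise comparisons can avoid it.

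\section{Detection and Estimation Without Priors}
Let $\{g_a:a\in\cA\}$ be a family of at least two distinct pdfs, any two of which have finite Kullback-Leibler divergence. The parameter is a word $\theta=(\theta_1,\ldots,\theta_N)\in\cA^N$. A \textit{snapshot} consists of $N$ independent observations, the $i$th with pdf $g_{\theta_i}$. The data $X$ consist of a number of independent snapshots, and $f_\theta(X)$ is their joint pdf. The sets $\Theta_0,\Theta_1\subset\cA^N$ are disjoint, nonempty and otherwise arbitrary. Their union $\Theta$ is finite unless we say otherwise.

\subsection{Detection/Estimation Structures}
A \textit{structure} $\cD$ is a possibly randomized map from the data to an estimate $\hth\in\Theta$. It decides $\bH_i$ when $\hth\in\Theta_i$. We also allow a structure to abstain, which counts as an error. Its maximal error probability is
\[
\eps(\cD)=\max_{\theta\in\Theta}\Pro_\theta^{\cD}(\hth\ne\theta).
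\]
By the GLR test we mean \eqref{eq:glr} with threshold one, so that $\hth$ maximizes the likelihood over $\Theta$. Remark~2 shows that tuning the threshold does not lower the price.

We say that $\cD'$ \textit{dominates} $\cD$ if, for all distinct $\theta,t\in\Theta$,
\begin{equation}
\Pro_\theta^{\cD'}(\hth=t)\le\Pro_\theta^{\cD}(\hth=t)
\quad\text{and}\quad
\Pro_\theta^{\cD'}(\hth\ne\theta)\le\Pro_\theta^{\cD}(\hth\ne\theta).
\label{eq:dom}
\end{equation}
The two structures may use different amounts of data. If $\cD'$ never abstains, the second inequality follows from the first by summation. In that case $\cD'$ has no larger expected cost at every $\theta$, for every nonnegative cost that vanishes when $\hth=\theta$. This covers the false alarm and miss probabilities, the mean square error, and their averages under any priors.

\subsection{The Optimization Problem}
A \textit{rule} $\cR$ provides a structure $\cR_{\Theta,m}$ for every parameter set and every number $m$ of snapshots. Call $\rho>0$ \textit{sufficient} for $\cR$ if there is $\eps_0>0$ such that
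\[
\eps(\cR_{\Theta,m})\le\eps(\cD)
\]
for all $N$, $\Theta$, $n$ and $m\ge\rho n$, and for all structures $\cD$ on $n$ snapshots with $\eps(\cD)\le\eps_0$. The \textit{price} of $\cR$ is the infimum of its sufficient factors, and is infinite if there are none.

Solving the min-max problem afresh for each $\Theta$ would of course lose nothing. The attraction of the GLR test is that it needs no such design, since its preference between two candidates does not depend on the other candidates. We single out this property. A \textit{pairwise rule} specifies, for all $N$ and $m$ and any two distinct words of length $N$, a test that names one of the two as the winner. These tests may use all the data and a common random seed, but they do not depend on $\Theta$. The rule outputs the element of $\Theta$ that beats all the others, and abstains if there is none.

Maximizing any score that does not depend on $\Theta$, with ties broken by a fixed order, is a pairwise rule. Examples are the likelihood, all its penalized or robust versions, and the posterior under any prior on $\cA^N$. Our problem is to \textit{find the pairwise rule of least price}. We begin with the Gaussian case, where the mechanism is easiest to see.

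\subsection{The GLR Test in Gaussian Noise}
Let $X=\theta+\sigma Z$ with $Z$ standard Gaussian in $\Real^N$, and let $Q$ be the standard Gaussian tail function. Here, multiplying the number of snapshots by $\rho$ amounts to dividing $\sigma^2$ by $\rho$.

\begin{theorem}\label{th:gauss}
Let $\Theta\subset\Real^N$ be finite, and let $\cD$ be any structure with $\eps(\cD)\le1/2$ at noise variance $\sigma^2$. Then the GLR test at noise variance $\sigma^2/4$ dominates $\cD$.
\end{theorem}

\begin{IEEEproof}
For $\theta\ne t$, the half-space $\{\langle X-t,t-\theta\rangle\ge0\}$ is a likelihood ratio test of $\theta$ against $t$ with power $1/2$. By the Neyman-Pearson lemma, every event $E$, randomized or not, satisfies
\begin{equation}
\Pro_t(E)\ge\tfrac12\quad\Longrightarrow\quad\Pro_\theta(E)\ge Q(\|t-\theta\|/\sigma).
\label{eq:np}
\end{equation}
In particular $\Pro_\theta^{\cD}(\hth=t)\ge Q(\|t-\theta\|/\sigma)$. The GLR test selects $t$ only if $X$ is at least as close to $t$ as to $\theta$. When the noise has standard deviation $\sigma/2$, this event has probability exactly $Q(\|t-\theta\|/\sigma)$ under $\theta$.
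\end{IEEEproof}

\textit{Remark 1:} The competitor may be tailored to the set $\Theta$, the noise level, the priors, the costs and the false alarm constraint. The GLR test uses only $\Theta$. The size of $\Theta$ does not enter because a competitor that is able to report each $t$ must also report each $t$ by mistake.

\section{Optimum Pairwise Rule}
We now turn to the general model. For letters $a,b$ and $0\le\lambda\le1$, put
\[
D(b\|a)=\int g_b\log\frac{g_b}{g_a},\qquad
C_\lambda(a,b)=-\log\int g_a^{1-\lambda}g_b^\lambda,\qquad B(a,b)=C_{1/2}(a,b).
\]
The function $C_\lambda$ is concave and continuous in $\lambda$, and vanishes at $0$ and $1$. For words $s,t$ we define $D(t\|s)$, $C_\lambda(s,t)$ and $B(s,t)$ by summing over coordinates, and we write $C(s,t)=\max_\lambda C_\lambda(s,t)$ for the Chernoff information. The answer is expressed by the two constants
\begin{equation}
\kappa=\inf_{0<\lambda<1}\,\sup_{a\ne b}\frac{D(b\|a)}{C_\lambda(a,b)},\qquad
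\kappa_*=\sup_{a\ne b}\frac{D(a\|b)+D(b\|a)}{2B(a,b)},
\label{eq:kappa}
\end{equation}
which may be infinite.

\begin{theorem}\label{th:main}
Let $\cD$ denote any structure on $n$ snapshots with $\eps(\cD)\le\eps<1/3$.

i) The price of the GLR test is exactly $\kappa$. With $m\ge\kappa n/(1-3\eps)$ snapshots the GLR test dominates $\cD$.

ii) The least price of a pairwise rule is exactly $\kappa_*$. If $\kappa_*<\infty$, it is attained by the rule in which $t$ beats $s$ when
\begin{equation}
\log\frac{f_t(X)}{f_s(X)}>\frac{m}{\kappa_*}\big[D(t\|s)-D(s\|t)\big],
\label{eq:opt}
\end{equation}
with ties broken by a fixed order. With $m\ge\kappa_*n/(1-3\eps)$ snapshots this rule dominates $\cD$.

iii) We always have $\kappa_*\le\kappa\le2\kappa_*$. If $D(a\|b)=D(b\|a)$ for all letters, then $\kappa=\kappa_*$ and the GLR test is an optimum pairwise rule.
\end{theorem}

\begin{IEEEproof}
Steps 1 and 2 prove the upper bounds on the prices, and Steps 3 to 5 prove the lower bounds.

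\textit{Step 1: Errors of the competitor.} Fix $\theta\ne t$, and let $p=\Pro_t^{\cD}(\hth=t)\ge1-\eps$ and $q=\Pro_\theta^{\cD}(\hth=t)\le\eps$. With $H$ the binary entropy, the data processing inequality gives
\[
nD(t\|\theta)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge(1-\eps)\log\frac1q-H(\eps).
\]
Since $\eps<1/e$, we have $H(\eps)\le\eps\log(1/\eps)+\eps\le2\eps\log(1/q)$. Hence
\begin{equation}
\Pro_\theta^{\cD}(\hth=t)\ge\exp\Big\{-\frac{nD(t\|\theta)}{1-3\eps}\Big\}.
\label{eq:comp}
\end{equation}

\textit{Step 2: Domination.} For the GLR test with $\kappa<\infty$, Markov's inequality applied to $(f_t/f_\theta)^\lambda$ yields
\[
\Pro_\theta(t\text{ beats }\theta)\le\inf_{0<\lambda<1}e^{-mC_\lambda(\theta,t)}\le e^{-mD(t\|\theta)/\kappa},
\]
where the last inequality follows from \eqref{eq:kappa} by summing over coordinates. For the rule \eqref{eq:opt} we take $\lambda=1/2$ and use $B(\theta,t)\ge[D(t\|\theta)+D(\theta\|t)]/(2\kappa_*)$. This gives
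\[
\Pro_\theta(t\text{ beats }\theta)\le\exp\Big\{-mB(\theta,t)-\frac{m}{2\kappa_*}\big[D(t\|\theta)-D(\theta\|t)\big]\Big\}\le e^{-mD(t\|\theta)/\kappa_*}.
\]
In both cases, for the stated $m$, \eqref{eq:comp} shows that $\Pro_\theta(t\text{ beats }\theta)\le\Pro_\theta^{\cD}(\hth=t)$. A pairwise rule outputs $t$ only if $t$ beats $\theta$, and it errs only if some $t$ beats $\theta$. Both inequalities in \eqref{eq:dom} follow. Since $\eps_0$ may be taken arbitrarily small, the two prices are at most $\kappa$ and $\kappa_*$.

\textit{Step 3: Star-shaped parameter sets.} Suppose that two words $s,t$ satisfy
\begin{equation}
D(t\|s)>\rho\,C(s,t).
\label{eq:gap}
\end{equation}
Choose $R$ and $\gamma$ with $\rho C(s,t)<R<\gamma<D(t\|s)$. Put $M=\lceil e^{nR}\rceil$ and $m=\lceil\rho n\rceil$, and let $n\to\infty$.

A \textit{star} consists of a center and $M+1$ leaves, each a word made of blocks numbered $0,\ldots,M$. The center is $(s_0,\ldots,s_M)$, and leaf $j$ is obtained from it by replacing $s_j$ with $t_j$. Each pair $(s_j,t_j)$ equals $(s,t)$ up to a common permutation of coordinates. We let $\Theta_0$ consist of leaf $0$, and $\Theta_1$ of the center and the other leaves.

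Let $L_j$ be the log-likelihood ratio of $t_j$ against $s_j$ in block $j$. On $n$ snapshots, let $\cD$ report leaf $j$ if $j$ is the only index with $L_j>n\gamma$, and the center otherwise. A block carrying $s_j$ exceeds this level with probability at most $e^{-n\gamma}$. By the law of large numbers, a block carrying $t_j$ exceeds it with probability tending to one. Thus, uniformly over stars,
\begin{equation}
\eps(\cD)\le(M+1)e^{-n\gamma}+o(1)\to0.
\label{eq:star}
\end{equation}
To show that $\rho$ is not sufficient for a rule, it remains to find stars on which its error with $m$ snapshots stays bounded away from zero.

For this we use Chernoff's theorem \cite{Che}. For one block and $m$ snapshots, it states that both
\[
\eta'=\Pro_s(f_t>f_s)\quad\text{and}\quad\eta=\int\min\{f_s,f_t\}
\]
are of the form $\exp\{-m[C(s,t)+o(1)]\}$. By the choice of $R$, both $M\eta'$ and $M\eta$ tend to infinity.

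\textit{Step 4: Lower bound for the GLR test.} Let $0<\rho<\kappa$. The functions $G_{ab}(\lambda)=D(b\|a)-\rho C_\lambda(a,b)$ are convex and continuous, and at each $\lambda\in[0,1]$ at least one of them is positive. By compactness, finitely many of them have a maximum that is positive on all of $[0,1]$. By the minimax theorem, some convex combination of these is positive on $[0,1]$, and its weights can be taken rational. Listing the pairs $(a,b)$ with multiplicities proportional to the weights produces words $s,t$ that satisfy \eqref{eq:gap}.

Take the star with $(s_j,t_j)=(s,t)$ for all $j$. When the center is true, the GLR test is correct only if $L_j\le0$ for $j=1,\ldots,M$. This has probability $(1-\eta')^M\to0$. So $\rho$ is not sufficient, and i) is proved.

\textit{Step 5: Lower bound for every pairwise rule.} Let $0<\rho<\kappa_*$, and choose letters with $D(a\|b)+D(b\|a)>2\rho B(a,b)$. Put $s=(a,b)$ and $t=(b,a)$. The function $C_\lambda(s,t)$ is concave and symmetric about $1/2$, so $C(s,t)=2B(a,b)$ and \eqref{eq:gap} holds.

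A rule may favor the center of one particular star, so we choose the center at random. Each $v\in\{s,t\}^M$ determines a star with center $(s,v_1,\ldots,v_M)$, and we denote this center also by $v$. For $1\le j\le M$, leaf $j$ is the word $v^j$ obtained by interchanging $s$ and $t$ in block $j$. Note that $v^j$ is itself the center of a star that has $v$ as a leaf.

Fix the random seed of the rule, and let $W(v,X)$ be the indicator that $v$ beats all of $v^1,\ldots,v^M$. The test between $v$ and $v^j$ is the same in both stars, so
\begin{equation}
W(v,X)+W(v^j,X)\le1.
\label{eq:indep}
\end{equation}
Draw $V$ uniformly, draw $m$ snapshots $X$ from $f_V$, and set
\[
W=W(V,X),\qquad A_j=\min\Big\{1,\frac{f_{V^j}(X)}{f_V(X)}\Big\},\qquad A=\sum_{j=1}^MA_j.
\]
Each $A_j$ depends only on block $j$. The $A_j$ are therefore independent, with values in $[0,1]$ and mean $\eta$, so that $\Exp A=M\eta$ and ${\rm Var}(A)\le M\eta$. Pairing $v$ with $v^j$ and using \eqref{eq:indep}, we find
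\[
\Exp[WA_j]=2^{-M}\sum_v\int W(v,X)\min\{f_v(X),f_{v^j}(X)\}\,dX\le\frac\eta2.
\]
Since ${\rm Var}(W)\le1/4$, the Cauchy-Schwarz inequality now gives
\[
\frac{M\eta}{2}\ge\Exp[WA]\ge M\eta\,\Exp W-\frac{\sqrt{M\eta}}{2},
\qquad\text{that is,}\qquad
\Exp W\le\frac12+\frac{1}{2\sqrt{M\eta}}.
\]
This bound survives averaging over the seed. Hence there is a star at whose center the rule errs with probability at least $1/2-o(1)$. In view of \eqref{eq:star}, $\rho$ is not sufficient, and ii) is proved.

Finally, $\kappa_*\le\kappa$ because the GLR test is a pairwise rule. Taking $\lambda=1/2$ in \eqref{eq:kappa} gives $\kappa\le\sup_{a\ne b}D(b\|a)/B(a,b)$. The right side is at most $2\kappa_*$, and equals $\kappa_*$ when the divergence is symmetric. This proves iii).
\end{IEEEproof}

\textit{Remark 2:} Steps 4 and 5 use only comparisons within $\Theta_1$. The lower bounds therefore persist if the threshold in \eqref{eq:glr} is tuned to $\Theta$, and even if the detector is replaced by an arbitrary one. The failure below the price is also complete: for $\rho<\kappa$, the maximal error of the GLR test tends to one on sets where the min-max error tends to zero.

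\textit{Remark 3:} Steps 1 and 2 use independence within a snapshot only to sum over coordinates. For arbitrary snapshot pdfs, domination by the GLR test holds with $\kappa$ replaced by $\max_{\theta\ne t}D(t\|\theta)/C(\theta,t)$. Moreover, by Wald's identity, \eqref{eq:comp} remains true when $\cD$ is sequential and uses at most $n$ snapshots on average under each parameter value.

\subsection{Continuous Parameters}
When $\theta$ ranges over a continuum, exact identification must give way to a tolerance. We return to the model $X=\theta+\sigma Z$ and let $\Theta\subset\Real^N$ be any compact set. A structure has \textit{resolution} $\Delta>0$ if $\Pro_t(\|\hth-t\|<\Delta)\ge1/2$ for all $t\in\Theta$. Define the local Gaussian width
\[
w(R)=\sup_{t\in\Theta}\Exp\sup_{u\in\Theta,\ \|u-t\|\le R}\langle Z,u-t\rangle.
\]
We need three standard facts \cite{Lif}.
\begin{itemize}
\item An $L$-Lipschitz map multiplies $\Exp\sup_{u\in S}\langle Z,u\rangle$ by at most $L$ when it is applied to the set $S$ (Sudakov-Fernique).
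\item A convex $L$-Lipschitz function $F$ of $Z$ satisfies $\Pro(F\ge\Exp F+Lx)\le Q(x)$ for $x>0$. This is Gaussian isoperimetry together with the fact that the median of $F$ is at most its mean \cite{Kwa}.
\item The maximum of $K$ functions of $Z$, each $L$-Lipschitz with mean at most $\mu$, has mean at most $\mu+L\sqrt{2\log K}$.
\end{itemize}

\begin{theorem}\label{th:cont}
Let $\cD$ have resolution $\Delta$ at noise level $\sigma$. Let $r>0$, and let the GLR test operate at noise level $\sigma/c$, where
\[
c\ge2+\frac{2\sigma w(2\Delta)}{r^2}.
\]
Then, for every $\theta\in\Theta$ and every closed $S\subset\Theta$ at distance at least $r$ from $\theta$,
\begin{equation}
\Pro_\theta^{\rm GLR}(\hth\in S)\le\Pro_\theta^{\cD}\big({\rm dist}(\hth,S)<\Delta\big).
\label{eq:cont}
\end{equation}
\end{theorem}

\begin{IEEEproof}
We partition $S$ greedily. At stage $i$, let $t_i$ be a remaining point nearest to $\theta$, and remove the set $S_i$ of remaining points at distance less than $2\Delta$ from $t_i$. The remainder is always compact and the $t_i$ are at least $2\Delta$ apart, so the process stops. All points of $S_i$ are at distance at least $d_i=\|t_i-\theta\|\ge r$ from $\theta$. The open balls of radius $\Delta$ around the $t_i$ are disjoint. By \eqref{eq:np}, the right side of \eqref{eq:cont} is therefore at least $\sum_iQ(d_i/\sigma)$.

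Consider the inversion $u^*=(u-\theta)/\|u-\theta\|^2$. If the GLR estimate lies in $S_i$, then some $u\in S_i$ is at least as close as $\theta$ to $\theta+(\sigma/c)Z$. This implies
\[
F_i=\sup_{u\in S_i}\langle Z,u^*\rangle\ge\frac{c}{2\sigma}.
\]
For $u,v\in S_i$ we have
\[
\|u^*\|\le\frac1{d_i},\qquad
\|u^*-v^*\|=\frac{\|u-v\|}{\|u-\theta\|\,\|v-\theta\|}\le\frac{\|u-v\|}{d_i^2}.
\]
Thus $F_i$ is a convex $(1/d_i)$-Lipschitz function of $Z$, and $\Exp F_i\le w(2\Delta)/r^2\le c/(2\sigma)-1/\sigma$. It follows that $\Pro_\theta^{\rm GLR}(\hth\in S_i)\le Q(d_i/\sigma)$. Summing over $i$ completes the proof.
\end{IEEEproof}

For finite $\Theta$ and small $\Delta$ the width vanishes, and we recover Theorem~\ref{th:gauss}. Some local term is to be expected in general, since maximum likelihood can have a suboptimal rate on very rich sets \cite{BM}. In delay or frequency estimation, however, the attainable error is proportional to the noise level once the SNR exceeds a threshold. This property alone controls the width, by a standard chaining argument.

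\begin{corollary}
Suppose that at every noise level $\sigma'\le\sigma$ some structure has resolution $\Delta\sigma'/\sigma$. Then Theorem~\ref{th:cont} holds with
\[
c=2+\frac{32\Delta^2+16\Delta\sigma}{r^2}.
\]
\end{corollary}

\begin{IEEEproof}
Let $0<R\le2\Delta$, $t\in\Theta$ and $x=4\Delta/\sigma$. Let $U=\{u\in\Theta:\|u-t\|\le R\}$, and let $T$ be a maximal subset of $U$ with mutual distances at least $R/2$. At noise level $R/x\le\sigma$ some structure has resolution $R/4$. Apply \eqref{eq:np} to the disjoint open balls of that radius around the points of $T$, with $t$ as the true parameter. This gives $|T|Q(x)\le1$. Since $Q(x)\ge\frac12e^{-x^2/2-x}$, we obtain $\sqrt{2\log|T|}\le x+2$.

The balls of radius $R/2$ around $T$ cover $U$. On the part of $U$ in each ball, the supremum of $\langle Z,u-t\rangle$ is $R$-Lipschitz and has mean at most $w(R/2)$. Hence $w(R)\le w(R/2)+R(x+2)$. Iterating, and using $w(R)\le R\sqrt N\to0$ as $R\to0$, we get $w(2\Delta)\le4\Delta(x+2)=16\Delta^2/\sigma+8\Delta$.
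\end{IEEEproof}

For errors that are large compared with $\Delta$ and $\sigma$, the margin is again close to 6\,dB, whatever the dimension and shape of $\Theta$.

\subsection{Discussion}
Our comparisons require the competitor to estimate as well as detect. Without this requirement the loss of the GLR test is unbounded. Write $X=(x_0,Y)\in\Real\times\Real^N$, let $\Theta_0=\{0\}$, and let $\Theta_1$ consist of the point $(b,0)$, $b>0$, and the sphere $\{(0,u):\|u\|=N^{1/3}\}$. At $\sigma=1$, decide $\bH_1$ when $x_0>b/2$ or $\|Y\|^2>N+N^{2/3}/2$. As $N\to\infty$, all error probabilities of this detector are at most $Q(b/2)+o(1)$. The GLR statistic is an increasing function of
\[
\max\big\{bx_0-b^2/2,\ N^{1/3}\|Y\|-N^{2/3}/2\big\}.
\]
At any fixed noise level, under both $0$ and $(b,0)$, the second term is the larger with probability tending to one, and it has the same law under both. So for any threshold, the false alarm probability and the miss probability at $(b,0)$ add up to $1-o(1)$. This supports the view taken in \cite{Mou} that the GLR test should be judged on the joint problem.

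The lower bound of Theorem~\ref{th:main} concerns comparisons that ignore the rest of $\Theta$. If we allow weights that depend on $\Theta$, one eigenvector computation recovers almost half of the 6\,dB. Eigenvectors of a matrix of pairwise risks are also used to balance tests in \cite{GJN}. The point of the next theorem is that the loss does not grow with $|\Theta|$.

\begin{theorem}\label{th:perron}
For every $\rho>2$ there is $\eps_0>0$ with the following property. Let $\Theta\subset\Real^N$ be finite, and suppose that at noise variance $\sigma^2$ some structure meets the targets $\Pro_\theta(\hth\ne\theta)\le\eps_\theta$, where $0<\eps_\theta\le\eps_0$. Let $u$ be the positive right eigenvector of the matrix with zero diagonal and $(\theta,t)$ entry $\eps_\theta^{-1}\exp\{-\rho\|t-\theta\|^2/(8\sigma^2)\}$. Then, at noise variance $\sigma^2/\rho$, the weighted GLR test that maximizes $u_t^2f_t(X)$ meets the same targets.
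\end{theorem}

The proof uses Borell's reverse hypercontractive inequality \cite{Bor}, which is applied to converse bounds in \cite{LHV}. A related comparison for pure detection, based on a Gaussian reverse H\"older inequality, appears in \cite{Blocks}. We need the following case: if $0<a<1$, $\psi\ge0$ and $\bar\psi(y)=\Exp\,\psi(y+\sqrt{1-a/2}\,Z)$, then
\begin{equation}
\Exp\big[1/\bar\psi(\theta+\sqrt{a/2}\,Z)\big]\le\big(\Exp\,\psi(\theta+Z)^{1-a}\big)^{-1/(1-a)}.
\label{eq:borell}
\end{equation}

\begin{IEEEproof}
Take $\sigma=1$, fix $a\in(2/\rho,1)$, and put $\delta=\rho-2/a$ and $h(x)=(1-x)^{-1/(1-a)}-1$. As $x\to0$ the ratio $h(x)/x$ stays bounded. We can therefore choose $\eps_0<1/2$ so that, with $z=Q^{-1}(\eps_0)$,
\begin{equation}
e^{-\delta z^2/2}\,h(\eps_0)/\eps_0\le1.
\label{eq:eps0}
\end{equation}

Let $\psi_\theta(X)$ be the probability that the competitor reports $\theta$, and let $\varphi_\theta$ be the pdf of $\theta+\sqrt{a/2}\,Z$. Since $\psi_\theta^{1-a}\ge\psi_\theta$, \eqref{eq:borell} gives $\int\varphi_\theta/\bar\psi_\theta\le1+h(\eps_\theta)$. Since $\sum_\theta\bar\psi_\theta\le1$, the Cauchy-Schwarz inequality gives
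\[
\Big(\sum_\theta u_\theta\sqrt{\varphi_\theta}\Big)^2\le\sum_\theta u_\theta^2\,\varphi_\theta/\bar\psi_\theta.
\]
We integrate, subtract the diagonal terms and use the convexity of $h$ to obtain
\[
\sum_{\theta\ne t}u_\theta u_t\,e^{-\|t-\theta\|^2/(4a)}\le\sum_\theta u_\theta^2h(\eps_\theta)\le\frac{h(\eps_0)}{\eps_0}\sum_\theta u_\theta^2\eps_\theta.
\]
Any two points of $\Theta$ can be told apart with both errors at most $\eps_0$, so they are at least $2z$ apart. Together with \eqref{eq:eps0}, this yields
\[
\sum_{\theta\ne t}u_\theta u_t\,e^{-\rho\|t-\theta\|^2/8}\le\sum_\theta u_\theta^2\eps_\theta.
\]
If $\Lambda$ is the eigenvalue belonging to $u$, the left side equals $\Lambda\sum_\theta u_\theta^2\eps_\theta$. Hence $\Lambda\le1$. Finally, Markov's inequality applied to $\sqrt{f_t/f_\theta}$ bounds the error of the weighted test at $\theta$ by
\[
\sum_{t\ne\theta}\frac{u_t}{u_\theta}e^{-\rho\|t-\theta\|^2/8}=\Lambda\eps_\theta\le\eps_\theta,
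\]
as required.
\end{IEEEproof}

For instance, $\rho=3$, $a=0.8$ and $\eps_0=0.005$ satisfy \eqref{eq:eps0}. The targets may be very unequal, so a stringent false alarm constraint is allowed.

\section{Examples}
We now evaluate \eqref{eq:kappa} for some common models.

\subsection{Symmetric Additive Noise}
Let $g_a(x)=g(x-a)$, $a\in\Real$, with $g$ even. The divergence is then symmetric, so the GLR test is an optimum pairwise rule.

For Gaussian noise, $C_\lambda=\lambda(1-\lambda)D$ and $\kappa=\kappa_*=4$. The factor in Theorem~\ref{th:gauss} thus cannot be lowered, either for the GLR test or for any other pairwise rule.

For Laplace noise $g(x)=e^{-|x|}/2$, with $d=|a-b|$, we have
\[
D=d+e^{-d}-1,\qquad B=d/2-\log(1+d/2).
\]
The derivative of $4B-D$ is $e^{-d}-(2-d)/(2+d)\ge0$, and $D/B\to4$ as $d\to0$. The price is again exactly four.

\subsection{Two Letters}
Let $\cA=\{0,1\}$, $D_1=D(1\|0)$, $D_0=D(0\|1)$ and $B=B(0,1)$. If $|t|$ is the number of ones in $t$, then $D(t\|s)-D(s\|t)=(D_1-D_0)(|t|-|s|)$. The optimum rule \eqref{eq:opt} therefore never abstains. It is the weighted GLR test
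\begin{equation}
\hth=\arg\max_{t\in\Theta}e^{-m\nu|t|}f_t(X),\qquad\nu=2B\,\frac{D_1-D_0}{D_1+D_0},
\label{eq:two}
\end{equation}
and its price is $(D_0+D_1)/(2B)$. This has the form of the Bayesian test in \cite{Mou}, with the two pdfs determining the weights.

For a binary symmetric channel with crossover probability $p$, we have $\nu=0$ and the price is
\[
\frac{(1-2p)\log[(1-p)/p]}{-\log\big(2\sqrt{p(1-p)}\big)}.
\]
It tends to four as $p\to1/2$ and to two as $p\to0$.

For a fluctuating radar target, let $g_0,g_1$ be circular complex Gaussian pdfs with variances $1$ and $v$. The least price is $J/\log(1+J/4)$, where $J=(v-1)^2/v$. This is unbounded in $v$, so no single constant serves all models.

\section{Application to Retrospective Changepoint Detection}
Suppose that $m$ independent records of length $N$ follow $g_0$ up to a common time $\tau$ and $g_1$ afterwards. Hypothesis $\bH_0$ is $\tau=N$, and $\bH_1$ is $0\le\tau<N$. Let $\ell_i$ be the log-likelihood ratio at time $i$, summed over the records. The rule \eqref{eq:two} declares a change when
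\[
\max_{0\le\tau<N}\sum_{i=\tau+1}^N(\ell_i-m\nu)>0,
\]
and reports the maximizer. This is the CUSUM statistic with a drift correction. By Theorem~\ref{th:main}, it dominates every procedure on $n$ records with maximal error at most $\eps<1/3$, provided that
\[
m\ge\frac{D_0+D_1}{2B}\cdot\frac{n}{1-3\eps}.
\]
The same $\nu$ and the same factor apply in \eqref{eq:two} to any number of changes between the two regimes, under arbitrary constraints on their positions, because $\Theta$ may be any subset of $\{0,1\}^N$.

With a single record and a small change, $\tau$ cannot be found exactly, and we use Theorem~\ref{th:cont}. Consider a mean shift $\mu>0$ in Gaussian noise, so that the signals for $\tau$ and $\tau'$ are $\mu\sqrt{|\tau-\tau'|}$ apart. Let $\cD$ be any procedure with $\Pro_\tau(|\hat\tau-\tau|<k)\ge1/2$ for all $\tau$ at noise level $\sigma$. It has resolution $\Delta=\mu\sqrt k$. The maximum of a standard Gaussian random walk over $4k$ steps has mean at most $2\sqrt k$. There is one such walk on each side of $\tau$, so $w(2\Delta)\le4\mu\sqrt k$. Taking $r=\mu\sqrt L$, we conclude that the CUSUM estimate at noise level $\sigma/c$ satisfies
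\[
\Pro_\tau^{\rm GLR}(|\hat\tau-\tau|\ge L)\le\Pro_\tau^{\cD}(|\hat\tau-\tau|>L-k),
\qquad c=2+\frac{8\sigma\sqrt k}{\mu L},
\]
for every $\tau$, every $L\ge1$ and every record length.

\section{Conclusion}
We have determined the worst-case cost, in sample size, of using the GLR test for joint detection and estimation over finite parameter sets. In Gaussian noise it is exactly a factor of four, and with that factor the test matches every reliable competitor under all priors and costs simultaneously. In a general memoryless model the factor is $\kappa$. It is the smallest among pairwise rules when the divergence is symmetric, and it is never more than twice the smallest. Our results for continuous parameters and for set-dependent weights are limited to Gaussian noise, and we leave their extension to other models open.

\end{document}
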